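# Small-extrapolation Chambolle–Pock in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Planar cycles near step product two, a gap on the line, and an exact scalar threshold when one function is affine**

## Abstract

Goyal showed that, at every step product $\kappa=\tau\sigma\|L\|^2>2$, the Chambolle–Pock method can cycle in $\mathbb R^4$ for all sufficiently small extrapolation $\theta>0$. We prove that the least dimension in which failure occurs at step products arbitrarily close to 2, with $\theta$ arbitrarily small, is two.

For an open dense set of $\kappa\in(2,4)$ and all small $\theta$, two planar triangles and a diagonal coupling produce a cycle that captures an open set of initial states. In $\mathbb R^3$ the same holds for every $\kappa>2$. On the real line, by contrast, every convex problem with a saddle point converges when $\kappa\le\kappa_0<5/2$ and $\theta>0$ is small enough in terms of $\kappa_0$. For scalar problems in which one function is affine, we determine the convergence region for $0<\theta\le1/2$ exactly: it is $\kappa<\min\{3,4/(1+2\theta)\}$. For two arbitrary scalar functions, the limiting threshold is only located between $5/2$ and $3$.

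## Contents

1. The question and the iteration
2. Normalization and elementary proximal facts
3. A planar family approaching step product two
4. The exact scalar threshold with one affine function
5. General scalar problems below five halves
6. Novelty, significance, and limits
7. Open questions
8. Verification and AI disclosure

## 1 The question and the iteration

Let $f,h$ be proper lower semicontinuous convex functions on $\mathbb R^d$, and let $L$ be a $d\times d$ matrix. For the problem

$$\min_x\max_y\ f(x)+\langle Lx,y\rangle-h(y),\tag{1}$$

the Chambolle–Pock method [1] with steps $\tau,\sigma>0$ is

$$\begin{aligned}x_{k+1}&=\operatorname{prox}_{\tau f}(x_k-\tau L^*y_k),\\ y_{k+1}&=\operatorname{prox}_{\sigma h}\big(y_k+\sigma L((1+\theta)x_{k+1}-\theta x_k)\big).\end{aligned}\tag{2}$$

Put $\kappa=\tau\sigma\|L\|^2$, and suppose that (1) has a saddle point.

For $\theta>1/2$, Banert, Upadhyaya and Giselsson prove convergence under the sharp condition $\kappa<4/(1+2\theta)$ [2]. For $0<\theta\le1/2$, Upadhyaya [3] proves convergence when

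$$\kappa<\frac{4\theta(2-\theta)}{1-2\theta+9\theta^2-4\theta^3},\tag{3}$$

a bound that vanishes with $\theta$. In the opposite direction, Goyal [4, Theorem 1.3] constructs, for each $\kappa>2$, polytopes in $\mathbb R^4$ on which (2) cycles with $L=I$ for all small $\theta$.

That construction uses one plane for each of two frequencies. We ask how far its dimension can be lowered. Let $\kappa_d(\theta)$ be the supremum of the numbers $t$ such that $0<\kappa<t$ guarantees convergence, from every initial state, on every problem in $\mathbb R^d\times\mathbb R^d$ with a saddle point. Goyal's theorem gives $\limsup_{\theta\downarrow0}\kappa_4(\theta)\le2$.

### 1.1 The results in brief

Write $\iota_C$ for the indicator function of $C$.

**Theorem 1.1 (Planar cycles with an open basin).** *There is an open dense set $\mathcal K\subset(2,4)$ such that, for each $\kappa\in\mathcal K$, there exist a diagonal $2\times2$ matrix $L$ with $\|L\|^2=\kappa$, triangles $C,D\subset\mathbb R^2$ with zero in their interiors, and $\varepsilon>0$ for which the following hold whenever $\tau=\sigma=1$ and $0\le\theta\le\varepsilon$.*

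1. *With $f=\iota_C$ and $h=\iota_D$, iteration (2) has a nonconstant periodic orbit. A nonempty open set of initial states reaches that orbit in finitely many steps.*
2. *With $f=0$ and $h$ the indicator of $\{y:y^{(1)}+y^{(2)}\le1\}$, it also has a nonconstant periodic orbit.*

*Both problems have the saddle point $(0,0)$. With triangles in $\mathbb R^3$ containing zero and a diagonal $3\times3$ matrix, assertion 1 holds for every $\kappa>2$.*

**Theorem 1.2 (Exact scalar region with one affine function).** *Let $0<\theta\le1/2$ and $\kappa>0$. Consider the problems on $\mathbb R\times\mathbb R$ that have a saddle point and in which $f$ or $h$ is affine. Iteration (2) with step product $\kappa$ converges to a saddle point on all these problems, from all initial states, if and only if*

$$\kappa<\min\Big\{3,\frac4{1+2\theta}\Big\}.\tag{4}$$

**Theorem 1.3 (A gap on the line).** *For every $\kappa_0<5/2$ there is $\theta_0>0$ with the following property. If $0<\theta\le\theta_0$ and $0<\kappa\le\kappa_0$, then (2) converges to a saddle point, from every initial state, on every problem on $\mathbb R\times\mathbb R$ that has one.*

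Adding idle coordinates extends the planar examples to every $d\ge2$. The three theorems therefore give

$$\limsup_{\theta\downarrow0}\kappa_d(\theta)\le2\quad(d\ge2),\qquad \frac52\le\liminf_{\theta\downarrow0}\kappa_1(\theta)\le\limsup_{\theta\downarrow0}\kappa_1(\theta)\le3.$$

Thus dimension four can be replaced by two in Goyal's limiting bound, and it cannot be replaced by one.

## 2 Normalization and elementary proximal facts

Dividing $x$ by $\sqrt\tau$ and $y$ by $\sqrt\sigma$ reduces (2) to $\tau=\sigma=1$. On the line, a change of sign then gives $L=r:=\sqrt\kappa$.

Any chosen saddle point can be translated to the origin, with the resulting affine terms absorbed into $f$ and $h$. We may then assume $f,h\ge0$ and $f(0)=h(0)=0$. An affine function becomes zero under this normalization.

We use two standard facts.

- A proximal map $\Pi$ on $\mathbb R$ is nondecreasing and 1-Lipschitz, so $u-\Pi(u)$ is nondecreasing too.
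- If $\nu$ is interior to the normal cone of a polygon at a vertex $v$, then the projection onto the polygon equals $v$ near $v+\nu$. This is the capture mechanism of [4, Section 2].

## 3 A planar family approaching step product two

### 3.1 Two complementary frequencies

Take an odd integer $\ell$ and an integer $m$ coprime to $\ell$ with $\ell/2<m<\ell$. Set

$$n=2\ell,\qquad\phi_2=\phi=\pi m/\ell,\qquad\phi_1=\pi-\phi,\qquad\nu=(1,1).$$

Then $n\phi_1,n\phi_2\in2\pi\mathbb Z$. For small $\delta\ge0$ and $j=1,2$, define

$$\omega_j=\phi_j+\frac\delta n,\qquad L=\operatorname{diag}\Big(2\sin\frac{\omega_1}2,\,2\sin\frac{\omega_2}2\Big),\qquad\alpha_j=\cos\frac{\omega_{3-j}}2.$$

For $0\le k<n$, put

$$x_k^{(j)}=\alpha_j\cos\Big(k\omega_j-\frac\delta2\Big),\qquad y_k^{(j)}=\alpha_j\sin\Big(\big(k+\tfrac12\big)\omega_j-\frac\delta2\Big),\tag{5}$$

and extend both sequences with period $n$.

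The formulas in (5) satisfy $x_{k+1}=x_k-Ly_k$ and $y_{k+1}=y_k+Lx_{k+1}$. At $k=n$ they take the values $x_0$ and $y_0+q\nu$, where

$$q=2\cos\frac{\omega_1}2\cos\frac{\omega_2}2\sin\frac\delta2.$$

Hence the periodic sequences solve the following linear system with $\theta=p=0$:

$$\begin{aligned}x_k&=x_{k-1}-Ly_{k-1}-p\,\mathbf 1_{n\mid k}\,\nu,\\ y_k&=y_{k-1}+L((1+\theta)x_k-\theta x_{k-1})-q\,\mathbf 1_{n\mid k}\,\nu.\end{aligned}\tag{6}$$

### 3.2 The strict supporting inequalities

**Lemma 3.1.** *For all sufficiently small $\delta\ge0$ and all $0<k<n$,*

$$\max\{0,\langle\nu,x_k\rangle\}<\langle\nu,x_0\rangle,\qquad\max\{0,\langle\nu,y_k\rangle\}<\langle\nu,y_0\rangle.\tag{7}$$

*Proof.* By continuity it suffices to take $\delta=0$. Then $\alpha_1=\cos(\phi/2)$ and $\alpha_2=\sin(\phi/2)$, so

$$\langle\nu,y_k\rangle=\begin{cases}\cos k\phi,&k\text{ even},\\-\cos(k+1)\phi,&k\text{ odd}.\end{cases}$$

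For even $k$ this equals 1 only when $n\mid k$. For odd $k$, the angle $(k+1)\phi$ is a multiple of $2\pi/\ell$. Since $\ell$ is odd, it is never an odd multiple of $\pi$.

Next, $\langle\nu,x_k\rangle=\alpha_1\cos k\phi_1+\alpha_2\cos k\phi_2$ reaches $\alpha_1+\alpha_2$ only when both cosines equal 1. As $\phi_1+\phi_2=\pi$, this forces $k$ to be even, and then $n\mid k$. □

### 3.3 Triangles, capture, and positive extrapolation

*Proof of Theorem 1.1.* Fix a small $\delta>0$, so that $q>0$ and (7) holds. At $\theta=0$, the unforced update in (6) has eigenvalues $e^{\pm i\omega_j}$. Their $n$th powers are $e^{\pm i\delta}\ne1$. For $(\theta,p)$ near $(0,0)$, system (6) therefore has a unique $n$-periodic solution. It depends continuously on $(\theta,p)$ and still satisfies (7).

For assertion 2, take $p=0$ and divide this solution by $\langle\nu,y_0\rangle$. Then (6) and (7) describe an orbit of (2) for the stated half-plane.

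For assertion 1, take the solution with $\theta=0$ and a small $p>0$. The points $0,x_1,\dots,x_{n-1}$ lie in the open half-plane $\langle\nu,x-x_0\rangle<0$. Choose a triangle $C$ that contains them in its interior, has $x_0$ as a vertex, and has its other two vertices in that half-plane. Then $\nu$ is interior to the normal cone at $x_0$. Choose $D$ in the same way.

Now start (2) near $(x_0,y_0)$, with $\theta$ near zero. By continuity, the projections are inactive during the first $n-1$ updates. In update $n$, their arguments are near $x_0+p\nu$ and $y_0+q\nu$, so the output is exactly $(x_0,y_0)$. The $n$-step map is thus constant near $(x_0,y_0)$ for all small $\theta$. This proves periodicity and capture. The orbit is nonconstant because its next primal point is interior to $C$.

The step product is $2-2\cos(\phi+\delta/n)$. As $\delta$ varies, it fills an open interval with left endpoint $2-2\cos\phi$. The admissible angles $\phi$ are dense in $(\pi/2,\pi)$, so the union $\mathcal K$ of these intervals is open and dense in $(2,4)$.

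Finally, given any $\kappa>2$, take a planar example with a smaller step product. Replace $C,D,L$ by $C\times\{0\}$, $D\times\{0\}$ and $L\oplus\sqrt\kappa$. □

For example, $\ell=7$ and $m=4$ give planar 14-cycles just above $\kappa=2-2\cos(4\pi/7)\approx2.445$. At those step products, Theorem 1.3 excludes every scalar counterexample once $\theta>0$ is small.

## 4 The exact scalar threshold with one affine function

### 4.1 A two-step recurrence and its obstructions

Put $a=\kappa(1+\theta)-1$ and $b=1-\kappa\theta$, so that $a+b=\kappa$. If $f=0$, let $\Pi=\operatorname{prox}_h$ and $u_{k+1}=by_k+rx_{k+1}$. If $h=0$, let $\Pi=\operatorname{prox}_f$ and $u_{k+1}=x_k-ry_k$. In both cases $u_k$ is the argument of $\Pi$ in (2), $\Pi(0)=0$, and

$$u_{k+1}=u_k-a\Pi(u_k)-b\Pi(u_{k-1}).\tag{8}$$

The case $f=0$ is recorded in [4, Section 7.1]. Conversely, every solution of (8) gives an orbit of (2), and that orbit converges exactly when $u_k$ does.

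If $\kappa\ge4/(1+2\theta)$, then $a-b\ge2$. For $\Pi=\mathrm{id}$, the characteristic polynomial $\lambda^2+(a-1)\lambda+b$ has a real root at most $-1$. This is the bilinear obstruction of [2].

If $\kappa\ge3$, then $w=(1-b)/(a-2)$ lies in $(0,1]$. For $\Pi(u)=\min\{u,1\}$, substitution shows that (8) has the three-cycle

$$a-b+(1-b)w,\qquad w,\qquad-1-w,$$

whose first entry exceeds 1. Thus (4) is necessary.

### 4.2 Two norms

Assume (4) from now on. Then $0<b<1$, $0<a+b<3$ and $a-b<2$.

Equation (8) is unchanged when $(a,b,\Pi)$ is replaced by $(a/s,b/s,s\Pi)$. Take $s=b$ if $a<2b$, and $s=\max\{(a+b)/3,(a-b)/2\}$ otherwise. After this replacement, $\Pi$ has Lipschitz constant less than one, and one of the following holds.

- **Elliptic case:** $b=1$ and $a=1+c$ with $-2<c<1$.
- **Polygonal case:** $a+b=3$ with $\frac12\le b\le1$, or $a-b=2$ with $0<b\le\frac12$.

Write $z_k=\Pi(u_k)$ and $q_k=u_k-z_k$. Then $q_k$ is a strictly increasing function of $u_k$, and

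$$z_{k+1}+(a-1)z_k+bz_{k-1}=q_k-q_{k+1}.\tag{9}$$

Let $M(\alpha,\beta)=(\beta,-b\alpha-(a-1)\beta)$ be the unforced update. In each case we choose a norm $N$ satisfying

$$N(\alpha,\beta)=N(\beta,\alpha),\qquad N\circ M\le N.\tag{10}$$

In the elliptic case, put $F=\alpha^2+c\alpha\beta+\beta^2$ and $N^2=(2+c)F$. Then $F\circ M=F$, and expansion gives

$$N\ge\Big(1+\frac c2\Big)|\alpha+\beta|,\qquad(2\alpha+c\beta)^2-N^2=(2-c)(\alpha-\beta)\big(\alpha+(1+c)\beta\big).\tag{11}$$

In the polygonal case, put

$$X=2\alpha+\beta,\quad Y=\alpha+2\beta,\quad W=b(\alpha-\beta),\quad N=\max\{|X|,|Y|,|W|\}.$$

When $a+b=3$,

$$X\circ M=-W,\quad Y\circ M=-(2b-1)X-(2-2b)Y,\quad W\circ M=bY-(1-b)W.$$

When $a-b=2$, the term $|W|=b|X-Y|$ is redundant, and

$$3X\circ M=(2-b)Y-(1+b)X,\qquad3Y\circ M=(1-2b)X-(2+2b)Y.$$

These identities prove (10).

Set $N_k=N(z_{k-1},z_k)$. This sequence need not decrease, but it satisfies the following substitute.

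**Lemma 4.1.** *Consider either a bounded two-sided solution of (8) with any $A>0$, or a forward solution with $A$ sufficiently large in terms of its first ten entries. If $N_j\le A$ for all $j\le k$ and $z_{k+1}\ne z_{k-1}$, then $N_{k+1}<A$.*

For a forward solution, a large $A$ covers the first few indices. For the others, shift indices so that $k=5$. After reversing all signs if necessary, step 5 is of one of two kinds:

- an *outer descent*, with $u_6<u_5$ and $z_6<z_4$;
- an *inner descent*, with $u_6\le u_5$ and $z_6>z_4$.

Write

$$K=q_5-q_6,\qquad R=q_5-q_4,\qquad J=q_3-q_4.$$

In an inner descent, $R>K\ge0$. The next two subsections prove the lemma.

### 4.3 The polygonal case

Since $z_6\le z_5$, it suffices to prove

$$2z_5+z_6<A,\qquad z_5+2z_6>-A,\qquad b(z_5-z_6)<A.\tag{12}$$

In an outer descent, the first inequality follows from $z_6<z_4$. The other two follow from (10), because $z_6$ exceeds the second entry of $M(z_4,z_5)$ by $K>0$.

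In an inner descent, the last two inequalities follow from $z_6>z_4$. For the first, note that $2\le a\le5/2$ and $2\le a+b\le3$.

Suppose $z_3\le z_5$. Adding two instances of (9) gives

$$z_6+az_5+(a+b-1)z_4+bz_3=K-R<0.$$

Since $|\beta|=|2Y-X|/3\le N$, we obtain

$$2z_5+z_6<-(a+b-2)(z_3+2z_4)-(3-a-b)z_4\le N_4\le A.$$

Suppose instead $z_3>z_5$, so that $J>R>K$. Three applications of (9) give

$$2z_5+z_6=X\big(M^3(z_2,z_3)\big)-\big[(3-a)(a-1)+b\big]J-(3-a)R+K.$$

The right side is less than $A$, because $(3-a)(a-1)+(3-a)=a(3-a)>1$. This proves (12).

### 4.4 The elliptic case

Write $F_j=F(z_{j-1},z_j)$, and define

$$S_j=2z_{j-1}+cz_j,\qquad S_j^-=-cz_{j-1}-2z_j.$$

Equation (9) yields

$$F_{j+1}-F_j=(q_j-q_{j+1})(z_{j+1}-z_{j-1}),\tag{13}$$

$$z_{j+1}-z_{j-2}=(1-c)(z_j-z_{j-1})+2q_j-q_{j-1}-q_{j+1},\tag{14}$$

$$S_{j+1}-S^-_{j-1}=(1-c)(z_j-z_{j-2}+z_{j-1}-z_{j+1})+q_{j-1}-q_{j+1}.\tag{15}$$

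We also have

$$S_j^-=-\Big(1+\frac c2\Big)(z_{j-1}+z_j)+\Big(1-\frac c2\Big)(z_{j-1}-z_j).\tag{16}$$

By (11), it follows that $S_j^-\le N_j$ whenever $z_{j-1}\le z_j$.

Identity (13) settles outer descents. An inner descent can increase $F$, so we compare it with a family of shifted ellipses. For $\lambda\ge0$, put

$$\Psi_j(\lambda)=F_j-\frac{A^2}{2+c}+\lambda(S_j-A),$$

and define $\Psi_j^-$ in the same way from $S_j^-$. We claim that every inner descent satisfies

$$\Psi_6(\lambda)<0,\qquad\text{where }\lambda=\frac K{1-c}.\tag{17}$$

This claim proves the lemma. Indeed,

$$z_5+(1+c)z_6=K+(z_5-z_4)-c(z_5-z_6)>0.$$

Thus $S_6>0$, and (11) gives $S_6\ge N_6$. If $N_6\ge A$, both parts of $\Psi_6(\lambda)$ would be nonnegative.

We prove (17) by induction along inner descents spaced three steps apart. For a forward solution, take $A$ large enough that (17) and its mirror image hold at the first few inner steps. For a two-sided solution, termination of the induction is checked at the end.

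By (13) and (15),

$$\Psi_6(\lambda)=\Psi_4^-(\lambda)-(R-K)(z_5-z_3+\lambda).$$

By (14), $z_3<z_6\le z_5$. It therefore suffices to prove

$$\Psi_4^-(\lambda)\le\lambda(R-K).\tag{18}$$

In particular, (18) holds whenever $S_4^-\le A+R-K$. If $e:=z_3-z_4\le0$, then $S_4^-\le A$ and we are done.

Assume $e>0$, so that $J>0$. Equation (14) at $j=5$ and $j=4$ gives

$$c(z_5-z_4)=z_5-z_6+e+R+K,\qquad z_2-z_5=(1-c)e+R+J.\tag{19}$$

Hence $c>0$ and

$$u_4<u_3<u_6\le u_5<u_2.$$

Put $K'=q_2-q_3>K$ and $R'=q_2-q_1$. Since $S_4^-=S_3-2J$ and $F_4\le F_3$,

$$\Psi_4^-(\lambda)\le\Psi_3(\lambda).\tag{20}$$

There are four possible positions for the entry with index 1.

*Case 1: $z_1<z_3$.* Step 2 is an inner descent, so $\Psi_3(K'/(1-c))<0$ by induction. Also $\Psi_3(0)\le0$. Since $\Psi_3$ is affine and $K<K'$, we get $\Psi_3(\lambda)\le0$. Now (20) gives (18).

*Case 2: $z_1\ge z_3$ and $u_1\le u_6$.* Here $R'\ge K$. Equation (14) at $j=2$ gives $z_0<z_3\le z_1\le z_2$, so $\Psi_1^-(\lambda)\le0$. By (13) and (15),

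$$\Psi_3(\lambda)=\Psi_1^-(\lambda)-(R'-K)(z_2-z_0)-(K'-K)(z_1-z_3)+\lambda(q_1-q_3).$$

Since $q_1-q_3\le q_6-q_4=R-K$, (20) again gives (18).

*Case 3: $u_6<u_1\le u_5$.* Here $R'>0$. The two entries of $M^3(z_0,z_1)$ have sum

$$z_3+z_4-J-(1-c)K'-(1+c-c^2)R'\le z_3+z_4-R'.$$

Equations (10), (11) and (16) imply $S_4^-\le A-R'+e$. Moreover, $R'\ge q_2-q_5=K'+J-R$, and (9) gives

$$K'-K=(z_1-z_6)+c(z_2-z_5)+e\ge e.$$

Thus $e-R'\le R-K$, which proves (18).

*Case 4: $u_1>u_5$.* By (11), $A\ge N_2\ge(1+c/2)(z_2+z_5)$. Therefore

$$S_4^--A\le\Big(1-\frac c2\Big)(z_2-z_5)-c(z_5-z_3)-2J.$$

By (19), $c(z_5-z_3)\ge(1-c)e+R=z_2-z_5-J$. Hence $S_4^-\le A$, and (18) follows.

Only Case 1 uses the induction hypothesis. Each use moves three steps backward and strictly increases $K$. By (19), it also raises the peak value $z_5$ by at least $K$. An infinite succession of such uses would make the solution unbounded. The induction therefore terminates, and Lemma 4.1 is proved. □

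### 4.5 Convergence

If $z_{k+1}=z_{k-1}$, then $N_{k+1}=N_k$. Together with Lemma 4.1, this shows that $z_k$ is bounded along every forward solution.

Put $v_k=u_k-bz_{k-1}$, so that

$$v_{k+1}=v_k-(a+b)z_k.\tag{21}$$

The steps of $v_k$ are bounded. When $|v_k|$ is large, $z_k$ is zero or has the sign of $v_k$. Hence $v_k$ and $u_k$ are bounded.

The set of limit points of $(u_{k-1},u_k)$ is compact, and each of its points lies on a two-sided solution within that set. Let $A$ be the maximum of $N(\Pi(u),\Pi(u'))$ over its points $(u,u')$. Suppose $A>0$, and choose such a two-sided solution with $N_0=A$.

Lemma 4.1 gives $z_0=z_{-2}$, and hence $N_{-1}=A$. Repeating this argument shows that $z_k$ is two-periodic for $k\le0$. Boundedness and (21) force $z_{k+1}=-z_k\ne0$ for $k<0$. Then

$$|z_{k+1}-z_k|=2|z_k|\ge|a-b|\,|z_k|=|u_{k+1}-u_k|.$$

This contradicts the Lipschitz bound on $\Pi$. Thus $z_k\to0$ along the forward solution.

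It follows that $u_k-v_k\to0$ and $v_{k+1}-v_k\to0$. Suppose $\liminf v_k<\limsup v_k$. Then $\Pi$ vanishes at these two numbers and hence between them. The sequence $v_k$ visits the middle third of that interval at arbitrarily late times. At a sufficiently late visit $z_k=0$, and (21) keeps $v_k$ constant from then on, a contradiction.

So $u_k$ converges, and with it the orbit of (2). The limit is a fixed point and hence a saddle point. This proves Theorem 1.2. □

## 5 General scalar problems below five halves

We may assume $2<\kappa_0<5/2$. Put $c_0=\kappa_0-2$. All sums in this section start at index 5. The letter $C$ denotes constants depending only on $\kappa_0$. The letter $B$ denotes finite quantities that may depend on the orbit and the parameters, but not on the upper summation limit $n$.

### 5.1 A level-crossing inequality

**Lemma 5.1.** *Let $\Pi$ be nondecreasing and 1-Lipschitz. For a real sequence $u_k$, put*

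$$z_k=\Pi(u_k),\qquad\alpha_k=z_{k+1}-z_k,\qquad\beta_k=u_{k+1}-u_k-\alpha_k.$$

*Suppose that, for some $c\le c_0$ and $s_k\in[0,1]$,*

$$\alpha_{k+1}+\beta_{k+1}=(1-s_k)\alpha_k+s_k(\beta_k-c\alpha_k-\alpha_{k-1})+\varepsilon_k.\tag{22}$$

*Let $Z$ be the set of indices $k$ with $\beta_k\alpha_{k-1}<0<\beta_k\alpha_{k-2}$ and $|\alpha_k|+|\alpha_{k-2}|<|\alpha_{k-1}|$. There is $\gamma>0$, depending only on $c_0$, such that*

$$\sum_{k\le n}\beta_k(\alpha_k+\alpha_{k-1})\ge\sum_{k\le n}(\beta_k\alpha_{k-1})_++\gamma\sum_{k\le n,\,k\in Z}|\beta_k\alpha_{k-2}|-C\sum_{k<n}\varepsilon_k^2-B.\tag{23}$$

*Proof.* Let $\mu$ be the Stieltjes measure of the continuous nondecreasing function $u-\Pi(u)$. If $I_k$ is the interval between $u_k$ and $u_{k+1}$, then $|\beta_k|=\mu(I_k)$.

For a level $t$ different from every $u_k$, put $\chi_k=\mathbf 1_{t\in I_k}$ and $\delta_k=|z_k-\Pi(t)|$. Then

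$$\beta_k(\alpha_k+\alpha_{k-1})=\int\chi_k\big(\delta_{k+1}+(1-2\chi_{k-1})\delta_{k-1}\big)\,d\mu(t).$$

Sum over $k\le n$, reading $\chi_k$ as zero for $k>n$. Apart from initial terms, which we absorb in $B$, the coefficient of $\delta_j$ is

$$\chi_{j-1}+\chi_{j+1}(1-2\chi_j).$$

It is negative only when $(\chi_{j-1},\chi_j,\chi_{j+1})=(0,1,1)$. The integrand is therefore at least the sum of

$$V_j=(1+\chi_{j-2})\delta_{j-1}-\chi_{j+1}\delta_j$$

over the indices with $(\chi_{j-1},\chi_j)=(0,1)$.

Fix such an index. By symmetry, assume $u_j<t<u_{j+1}$. If $\chi_{j+1}=0$, then $V_j\ge0$. If $\alpha_{j-1}\ge0$, then $V_j\ge\delta_{j-1}-\delta_j=\alpha_{j-1}$. When $\beta_j\alpha_{j-1}>0$, this last bound applies to almost every $t\in I_j$. It supplies the first sum on the right of (23).

It remains to treat $\chi_{j+1}=1$ and $\alpha_{j-1}<0$. Write

$$e=-\alpha_{j-1},\quad\rho=\alpha_j,\quad d=-\alpha_{j+1},\quad R=\beta_j,\quad K=-\beta_{j+1}.$$

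All five numbers are nonnegative. Since $u_{j-1}<t<u_{j+1}$, we have $0<e\le\rho$. The levels in question have measure at most $w=\min\{R,K\}$. Put $m=|\varepsilon_{j-1}|+|\varepsilon_j|$, and fix $\Lambda\ge2$ so large that

$$\gamma:=\frac{1-1/\Lambda}{c_0}-2>0.$$

This is the step that requires $\kappa_0<5/2$.

If $e+w\le\Lambda m$, we use only $V_j\ge-e$. The integral of $V_j-\gamma e$ over these levels is then at least $-(1+\gamma)\Lambda^2m^2$.

Suppose $e+w>\Lambda m$. Equation (22) at $j$ gives

$$d+K+\min\{\rho,\ R+e-c\rho\}\le m.$$

Since $K+\rho>m$, the minimum is its second entry. Hence

$$c\rho\ge d+e+K+R-m\ge d+(1-1/\Lambda)(e+w).\tag{24}$$

In particular $c>0$ and $\rho>m$. Since $\beta_{j-1}\le0$, equation (22) at $j-1$ now gives $0<\rho+R-m\le ce-\alpha_{j-2}$. Thus

$$z_{j-2}-z_{j+1}=-\alpha_{j-2}+e-\rho\ge(1-c)e+R-m>0.$$

So $u_{j-2}>t$, which means $\chi_{j-2}=1$. Also $\delta_{j-1}\ge z_{j+2}-z_{j-1}=\rho-d-e$. By (24),

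$$V_j=\delta_{j-1}-e\ge\rho-d-2e\ge\gamma e.$$

Finally, if $j+1\in Z$, almost every $t\in I_{j+1}$ has the pattern $(0,1,1)$. Integration proves (23). □

### 5.2 Square summability of second differences

Write the normalized iteration as

$$x_{k+1}+p_{k+1}=x_k-ry_k,\qquad y_{k+1}+q_{k+1}=y_k+rx_{k+1}+r\theta(x_{k+1}-x_k),$$

with $p_k\in\partial f(x_k)$ and $q_k\in\partial h(y_k)$. Let $\xi_k,\eta_k,P_k,Q_k$ be the forward differences of $x_k,y_k,p_k,q_k$. Put

$$\Delta_k=\xi_k-\xi_{k-1},\quad g_k=\xi_k-\xi_{k-2},\quad M_k=(P_k\xi_{k-1})_+,\quad w_k=(\xi_k,\eta_k).$$

Then

$$\xi_k+P_k=\xi_{k-1}-r\eta_{k-1},\qquad\eta_k+Q_k=\eta_{k-1}+r\xi_k+r\theta\Delta_k.\tag{25}$$

Use the original values $a=\kappa(1+\theta)-1$ and $b=1-\kappa\theta$. Take $\theta\le1/10$, so that $\kappa(1+2\theta)<3$ and $a-1<b$.

By Section 2, $\eta_k=s_k(\eta_k+Q_k)$ for some $s_k\in[0,1]$. Eliminating $\eta$ from (25) gives

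$$\xi_{k+1}+P_{k+1}=\xi_k+s_k(P_k-a\xi_k-b\xi_{k-1}).\tag{26}$$

Thus $(\xi,P)$ satisfies (22) with $c=\kappa-2$ and $\varepsilon_k=-s_k\kappa\theta\Delta_k$.

Similarly, $\xi_{k+1}=t_k(\xi_k-r\eta_k)$ with $t_k\in[0,1]$. Hence $(\eta,Q)$ satisfies (22) with the same $c$, weights $t_k$, and $\varepsilon_k=r\theta(\Delta_{k+1}-t_k\Delta_k)$. Below, $Z$ is the set associated with $(\xi,P)$.

**Lemma 5.2.** *We have*

$$-P_kg_k\le8M_k+M_{k-1}+\tfrac14g_k^2+\mathbf 1_{k\in Z}|P_k\xi_{k-2}|,\tag{27}$$

$$\sum_{k\le n}\Delta_k^2\le C\sum_{k\le n}(M_k+g_{k+1}^2)+B.\tag{28}$$

*Proof.* For (27), assume its left side is positive. By symmetry, $P_k>0$ and $\xi_{k-2}>\xi_k\ge0$.

If $\xi_{k-1}<0$, then $P_{k-1}\le0$, and (26) gives $\xi_k+b\xi_{k-2}\le(a-1)|\xi_{k-1}|$. As $a-1<b\le1$, this puts $k$ in $Z$, and (27) follows.

If $\xi_{k-1}\ge|g_k|/8$, then $P_k|g_k|\le8M_k$. If $0\le\xi_{k-1}<|g_k|/8$, then (26) gives $P_k\le2\xi_{k-1}+(P_{k-1})_+$. Hence $P_k|g_k|\le g_k^2/4+M_{k-1}$. This proves (27).

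For (28), we first show that

$$|\xi_{k-1}|\le m:=\max\{|\xi_k|,|\xi_{k-2}|\}\quad\Longrightarrow\quad\Delta_k^2\le16M_{k-1}+25g_k^2.\tag{29}$$

Since $|\Delta_k|\le2m$, this is clear when $|g_k|\ge m/2$. Otherwise we may assume $\xi_k,\xi_{k-2}\ge m-|g_k|>m/2$. Then $\Delta_k\ge-|g_k|$, so only $\Delta_k>0$ needs attention. In that case (26) gives

$$\Delta_k\le P_{k-1}-\kappa\xi_k+a\Delta_k+bg_k.$$

We have $2\xi_k\ge\Delta_k-|g_k|$ and $1-a+\kappa/2\ge1/2$. Therefore $\Delta_k\le2P_{k-1}+5|g_k|$. Multiplying by $\Delta_k\le4\xi_{k-2}$ gives $\Delta_k^2\le8M_{k-1}+5|g_k|\Delta_k$, and (29) follows.

If the hypothesis of (29) fails at $k$, it holds at $k+1$. Since $|\Delta_k|\le|\Delta_{k+1}|+|g_{k+1}|$, summation proves (28). □

Define

$$G_k=\xi_k^2+\eta_k^2-r\xi_k\eta_k-\tfrac\theta2\Delta_{k+1}^2+\theta P_{k+1}\Delta_k.$$

Multiply the equations in (25) by $\xi_k+\xi_{k-1}$ and $\eta_k+\eta_{k-1}$, respectively, and add them. Substituting $r\eta_{j-1}=-\Delta_j-P_j$ in the term containing $\theta$ gives

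$$G_{k-1}-G_k=P_k(\xi_k+\xi_{k-1})+Q_k(\eta_k+\eta_{k-1})+\theta P_kg_k+\tfrac\theta2g_{k+1}^2.$$

Sum this identity. Apply Lemma 5.1 to the first two terms and (27) to the third. For $\theta\le\gamma$, the result is

$$G_n+(1-9\theta)\sum_{k\le n}M_k+\frac\theta4\sum_{k\le n}g_{k+1}^2\le B+C\theta^2\sum_{k\le n}\Delta_k^2.$$

By (28), for $\theta$ small enough in terms of $\kappa_0$,

$$G_n+\frac\theta8\sum_{k\le n}(M_k+g_{k+1}^2)\le B.\tag{30}$$

Also $r/2<4/5$ and $|\xi_{n+1}|+|P_{n+1}|\le C|w_n|$. Hence

$$G_n\ge\tfrac15|w_n|^2-C\theta\big(|w_n|^2+|w_{n-1}|^2\big).$$

After decreasing $\theta_0$ once more, (30) gives $|w_n|^2\le B+\frac12|w_{n-1}|^2$. Thus $w_n$ and $G_n$ are bounded. By (30) and (28),

$$\sum_k\Delta_k^2<\infty.\tag{31}$$

### 5.3 Convergence

The last step uses the subgradient weights of [3, Proposition 3.3]. Put $\lambda=(1-\theta)/2$ and

$$H(x,y)=\tfrac12\big(x^2+y^2-r(1+\theta)xy\big).$$

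This form is positive definite, since $\kappa(1+\theta)^2<4$.

Convexity gives $f(x_{k+1})\le p_{k+1}x_{k+1}$ and $f(x_k)-f(x_{k+1})\le-p_k\xi_k$, and likewise for $h$. Combine these with weights $1$ and $\lambda$. Since $f,h\ge0$,

$$\begin{aligned}0&\le p_{k+1}x_{k+1}+q_{k+1}y_{k+1}-\lambda(p_k\xi_k+q_k\eta_k)\\&=H(x_k,y_k)-H(x_{k+1},y_{k+1})-H(w_k)+\lambda T_k,\end{aligned}$$

where

$$T_k=\xi_{k-1}\xi_k+\eta_{k-1}\eta_k-r\xi_k\eta_{k-1}-r\theta\xi_{k-1}\eta_k.$$

Put $W_k=\frac12|w_k|^2-r\xi_k\eta_k$ and $E_k=r|\Delta_k|(|\eta_{k-1}|+|\eta_k|)$. Then

$$T_k\le W_{k-1}-W_k+2H(w_k)+E_k.$$

Consequently $U_k=H(x_k,y_k)+\lambda W_{k-1}$ satisfies

$$U_{k+1}+\theta H(w_k)\le U_k+E_k.\tag{32}$$

The sequence $U_k$ is bounded below. Summing (32) and using (31) with Young's inequality gives $\sum|w_k|^2<\infty$, and then $\sum E_k<\infty$. Thus $U_k$ converges, and so does $H(x_k,y_k)$.

The orbit is therefore bounded, and its increments tend to zero. Any cluster point is a fixed point, hence a saddle point. Repeat this subsection with that saddle point as the origin, which does not change the increments. Then $H(x_k,y_k)$ converges and has a subsequence tending to zero. This proves Theorem 1.3. □

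## 6 Novelty, significance, and limits

### 6.1 Comparison with earlier work

- **Goyal [4]** is the closest antecedent. Mixing frequencies on both sides of $\pi/2$ and capturing orbits at vertices are ideas from that paper, as is the triangular three-cycle at $\kappa=3$. Here each frequency occupies a single coordinate, and the constraints act once per period. This halves the dimension. It also gives an open basin arbitrarily close to 2, whereas [4] proves one only for its seven-cycle near $5/2$.
- **The sufficient condition (3)** holds in all Hilbert spaces and is asymptotic to $8\theta$. Theorems 1.2 and 1.3 apply only on the line, but their bounds do not vanish with $\theta$.
- **Seiler and Carrasco [5]** construct sinusoidal cycles for scalar feedback loops with a monotone nonlinearity. The three-cycle in Section 4.1 is of that type. The new part of Theorem 1.2 is sufficiency.
- **Kharitenko and Scherer [6]** identify the O'Shea–Zames–Falb stability test with stability of a multivariable lifting of the loop. **Kharitenko [7]** gives a stable scalar loop for which that test fails, using a computed copositive certificate based on the ordering of real numbers. The principle that order can improve on dimension-free tests is therefore known. Theorem 1.2 obtains the exact boundary for the two-parameter family (8).

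The shifted ellipses of Section 4.4 were suggested by the classical Tait–Kneser theorem on nested osculating circles.

### 6.2 Assessment

The results determine the least dimension in which Goyal's limiting bound holds. They also show that dimension-free certificates cannot describe the scalar method. The cycles of [4, Theorem 1.3] have $L=I$ and vanishing primal normals, so they solve the same recurrence (8), with $\Pi$ a projection in $\mathbb R^4$. For $2<\kappa<3$ and small $\theta>0$, that recurrence thus converges for every scalar proximal map fixing zero and cycles for a four-dimensional one.

We know of no earlier proof of Theorems 1.1–1.3. No specialist has confirmed their priority.

### 6.3 Scope and limitations

The planar examples use two different singular values, so they do not lower the dimension under the extra requirement $L=I$. They cover an open dense set of step products; the statement for every $\kappa>2$ uses dimension three. No attraction is claimed for the half-plane example.

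The ranges of $\theta$ in Theorems 1.1 and 1.3 are not quantified. The constant $5/2$ comes from Lemma 5.1 and is not claimed to be sharp. We have not extended the exact value 3 to two arbitrary scalar functions.

## 7 Open questions

Is (4) sufficient for all scalar problems? Does the planar method fail at every $\kappa\in(2,3)$ for small $\theta$? What is the least dimension when $L=I$?

## 8 Verification and AI disclosure

This paper was produced by an AI system. All proofs are conventional, and none relies on numerical computation. They have not been formalized in a proof assistant or peer reviewed.
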